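\documentclass[a4paper,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\spread}{\mathrm{spread}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cG}{\mathcal{G}}

\title{Tracking a Changing Bounded-Degree Graph\\ with Distance or Shortest Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
How often must we probe a changing network to keep our map of it accurate? Let $G_1,G_2,\dots$ be connected, unweighted graphs of bounded degree on the same $n$ vertices. In round $t$, an algorithm publishes a map and makes one query about $G_t$. It is not told when or where edges change. We ask how many queries per change, amortized, keep the average number of errors in the map below a small constant times $n$.
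With a \emph{shortest path oracle}, $n^{o(1)}$ queries per change suffice, and a randomized algorithm achieves this in polynomial time. With a \emph{distance oracle}, $n^{1/2+o(1)}$ suffice, by a deterministic algorithm of exponential running time, and $\tilde\Omega(n^{1/2})$ are necessary already for maximum degree 3. This lower bound holds for deterministic algorithms, and for randomized algorithms against an adversary who sees past queries. Against an oblivious adversary we prove $\tilde\Omega(n^{1/4})$. Our algorithms also tolerate wrong answers, each at the price of one change.
\end{abstract}

\section{Introduction}

How often must we probe a changing network to keep our map of it accurate?
Kannan, Mathieu, and Zhou~\cite{KMZ} studied two kinds of probes between a pair of nodes. One returns a shortest path, as traceroute does, and the other returns only its length. Their motivation is that the Internet changes, so that operators have to recheck it again and again. Their model, however, freezes the graph while the algorithm runs. This assumption matters, because a single new edge can alter most distances, and then answers obtained before and after the change cannot be compared. In this paper we remove the assumption.

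For a frozen graph of bounded degree, Mathieu and Zhou~\cite{MZ13} gave a reconstruction algorithm with $\tilde O(n^{3/2})$ distance queries, and Buraczewski and Gawrychowski~\cite{BuG} recently reduced this to $n^{4/3+o(1)}$. Bastide and Groenland~\cite{BG} proved that $\Omega(n\log n)$ are needed. It is shown in~\cite{KMZ} that $n^{1+o(1)}$ queries suffice to reconstruct from shortest paths, and to verify a proposed graph with either oracle.

Inputs that change while being probed have been considered in other settings. Anagnostopoulos et al.~\cite{AKMUV} studied path connectivity and minimum spanning trees in evolving graphs. Emamjomeh-Zadeh et al.~\cite{EKMS} studied the learning of a moving target when each proposal is answered by pointing out a mistake in it. Our oracles give no such help, and the difficulty is to find a query that exposes a mistake. We know of no earlier bounds for tracking a graph from distances or shortest paths.

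\subsection{The Problem}

Let $\cG$ be the set of connected, unweighted graphs of maximum degree at most $\Delta$ on a known set $V$ of $n$ vertices, where $3\le\Delta<n$. The algorithm starts from an edge set $E_0$ of maximum degree at most $\Delta$, which may be empty. In each round $t=1,\dots,T$:
\begin{enumerate}
\item an adversary fixes a hidden graph $G_t=(V,E_t)\in\cG$;
\item the algorithm publishes an edge set $\hat E_t$, its \emph{map}, and queries a pair $(u,v)$;
\item a \emph{distance oracle} returns the distance between $u$ and $v$ in $G_t$, or a \emph{shortest path oracle} returns some shortest $u$-to-$v$ path in $G_t$.
\end{enumerate}
An \emph{adaptive} adversary sees rounds $1,\dots,t-1$ before fixing $G_t$. An \emph{oblivious} adversary fixes the whole sequence in advance. Against a deterministic algorithm the two are equally strong. We also allow the oracle, after seeing the query, to return a wrong number or a wrong $u$-to-$v$ path. Let $\Lambda$ be the number of wrong answers. The number of \emph{changes} and the \emph{total error} are
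\[
C=\sum_{t=1}^T|E_t\sd E_{t-1}|,\qquad \Err=\sum_{t=1}^T|\hat E_t\sd E_t|.
\]

An algorithm has \emph{delay} $F$ if, for every $T$ and every adversary,
\[
\Err\le F\cdot(C+\Lambda)+T/n,
\]
with expectations on both sides when there is randomness. Informally, a change spoils one entry of the map for $F$ rounds on average. If there are $q$ queries per change, that is, $C+\Lambda\le T/q$, then the map has on average at most $F/q+1/n$ errors.

Cycling through all pairs gives delay $O(n^2)$, and delay $\Omega(n)$ is unavoidable (Section~\ref{sec:easy}). So we ask: {\bf Where between linear and quadratic is the optimal delay, and does it depend on the oracle?} For bounded degree and an adaptive adversary, we show that the exponent is $1$ for shortest paths and $3/2$ for distances.

\begin{table}[t]
\centering
\caption{Results for bounded degree. Bold entries are proved in this paper.}
\begin{tabular}{|l|c|c|}
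\hline
\emph{Objective} & \emph{Shortest paths} & \emph{Distances}\\
\hline
queries to reconstruct a frozen graph & $n^{1+o(1)}$ \cite{KMZ} & $n^{4/3+o(1)}$ \cite{BuG}\\
\hline
delay, upper bound & {\boldmath$n^{1+o(1)}$} & {\boldmath$n^{3/2+o(1)}$}\\
delay, lower bound (adaptive) & {\boldmath$\Omega(n)$} & {\boldmath$\tilde\Omega(n^{3/2})$}\\
delay, lower bound (oblivious) & {\boldmath$\Omega(n)$} & {\boldmath$\tilde\Omega(n^{5/4})$}\\
\hline
\end{tabular}
\end{table}

\subsection{Our Results}

\subsubsection{Shortest Path Oracle.}

\begin{theorem}\label{thm:path}
With a shortest path oracle, delay $n\cdot2^{O(\sqrt{\log n\log\Delta})}$ is achievable against an adaptive adversary. This is $n^{1+o(1)}$ when $\Delta=n^{o(1)}$. The bound is attained by a deterministic algorithm of exponential running time (Algorithm~\ref{alg:weights}), and by a randomized algorithm that takes polynomial time per round (Algorithm~\ref{alg:repair}).
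\end{theorem}

The main step is a robust form of the verification theorem of~\cite{KMZ}. We find an almost linear set of tests such that the number of failing tests is at least proportional to the number of errors in the map. See Section~\ref{sec:path}.

\subsubsection{Distance Oracle.}

\begin{theorem}\label{thm:dist}
With a distance oracle, a deterministic algorithm of exponential running time (Algorithm~\ref{alg:weights}) has delay $n^{3/2}\cdot2^{O(\sqrt{\log n\log\log n\log\Delta})}$. This is $n^{3/2+o(1)}$ for bounded $\Delta$.
\end{theorem}

The algorithm maintains a distribution over graphs and asks for the least predictable distance. To analyze it, we show that if many edges are uncertain while all distances are predictable, then some set of vertices is nearly equilateral. Counting midpoints of shortest paths limits how nearly equilateral a set can be. See Section~\ref{sec:dist}.

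\begin{theorem}\label{thm:lower}
Let $\Delta=3$ and $T\ge n^{3/2}$. For every algorithm with a distance oracle, randomized or not, there is an adversary of each of the following kinds such that, in each round, the map has more than $n/256$ errors with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] It is adaptive, all answers are correct, and $\mathbb E[C]=O(T\log^{7/2}n/n^{1/2})$.
\item[(b)] It is oblivious, all answers are correct, and $C=O(T\log^{3}n/n^{1/4})$.
\item[(c)] The graph is the same in all rounds, and $\mathbb E[\Lambda]=O(T\log^{3/2}n/n^{1/2})$.
\end{enumerate}
So even with correct answers, the delay is $\tilde\Omega(n^{3/2})$ against an adaptive adversary and $\tilde\Omega(n^{5/4})$ against an oblivious one.
\end{theorem}

For (a), we build a graph with about $\sqrt n$ groups of vertices in which nearly every vertex is at the same distance, up to one, from nearly every group. A hidden edge between two groups then affects few distances. Only $\tilde O(\sqrt n)$ vertices are exceptions, and the adversary replaces such a vertex as soon as it has been queried. See Section~\ref{sec:lower}. The closest earlier lower bound we know is due to Bastide (see~\cite[Section~3.4]{BuG}): reconstructing an induced subgraph can take nearly quadratically many queries if all queries must stay inside it.

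The three theorems give the following separation.

\begin{corollary}
Fix $\Delta\ge3$ and $0<c<1/256$, and let all answers be correct. Against an adaptive adversary, the number of queries per change that is necessary and sufficient to keep the expected average error below $cn$ is $n^{o(1)}$ for a shortest path oracle and $n^{1/2\pm o(1)}$ for a distance oracle.
\end{corollary}

In view of~\cite{BuG}, one might hope to spend $n^{1/3+o(1)}$ distance queries per change by rebuilding the map once every $cn$ changes. Theorem~\ref{thm:lower}(a) shows that no such scheme withstands an adaptive adversary.

We leave two questions open. Can the delay of Theorem~\ref{thm:dist} be attained in polynomial time? And which exponent between $5/4$ and $3/2$ is right for randomized algorithms, with correct answers and an oblivious adversary?

\section{Notation and Preliminaries}

We write $\delta_G$ for the metric of $G$, and $\Ball(v,r)$ for the set of vertices within distance $r$ of $v$. Logarithms are in base 2, and $n$ is sufficiently large.

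\subsection{Smooth Functions}

Let $w$ assign a nonnegative weight to each unordered pair of distinct vertices, and let $w(X)$ be the total weight of the pairs inside $X\subseteq V$.

\begin{definition}
A function $f:V\to\mathbb Z$ \emph{separates} the pair $\{a,b\}$ if $|f(a)-f(b)|\ge2$. It is \emph{$\kappa$-smooth} if, for every $X\subseteq V$, the pairs inside $X$ that it separates have total weight at most $\kappa|X|$.
\end{definition}

A function $\delta_G(v,\cdot)$ separates no edge of $G$, which is the test used in~\cite{MZ21}. The next lemma uses a standard device of extremal graph theory: a set that maximizes a suitably normalized density must expand (compare~\cite{KS}).

\begin{lemma}\label{lem:dense}
Let $w(V)>0$, $\kappa>0$ and $0<\alpha\le1$, and put $\varepsilon=\kappa n^{1+\alpha}/w(V)$. There is a nonempty set $U\subseteq V$ with $\kappa|U|\le\varepsilon w(U)$ such that, for every $\kappa$-smooth $f$ and every integer $r$, the fractions $x_r=|\{a\in U:f(a)\le r\}|/|U|$ satisfy
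\[
x_r\le x_{r+1}^{1+\alpha}+\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $U$ maximize $w(U)/|U|^{1+\alpha}$. Then $w(U)/|U|\ge w(V)/n^{1+\alpha}$, which is the first claim. Moreover, a subset of $U$ of size $x|U|$ has weight at most $x^{1+\alpha}w(U)$. Every pair inside $U$ lies in $\{f>r\}$, lies in $\{f\le r+1\}$, or is separated by $f$. Hence
\[
w(U)\le(1-x_r)\,w(U)+x_{r+1}^{1+\alpha}\,w(U)+\varepsilon\, w(U).
\]
Dividing by $w(U)$ completes the proof. \qed
\end{proof}

\subsection{From Distributions to Algorithms}

Fix one of the two oracles and a probability distribution $\mu$ on $\cG$. Let $p_e$ be the probability that the pair $e$ is an edge. The \emph{majority map} $\{e:p_e>1/2\}$ has the least expected error of all maps, namely
\[
\spread(\mu)=\sum_e\min(p_e,1-p_e)\le\Delta n/2.
\]
The \emph{uncertainty} of a query is the minimum, over all possible answers, of the probability that this answer is wrong for $G\sim\mu$. Let $\eta(\mu)$ be the largest uncertainty of any query.

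\begin{lemma}\label{lem:weights}
Suppose that $A\ge\Delta n$ and that $\spread(\mu)\le A\cdot\eta(\mu)$ for every $\mu$. Then Algorithm~\ref{alg:weights} has delay $O(A\log A)$.
\end{lemma}

The algorithm is weighted majority~\cite{LW}, with weight sharing to follow a moving target as in~\cite{HW,EKMS}. Line~\ref{line:reward} rewards the graphs for which the published map is bad. This lets us bound the true error, and not only the spread of the algorithm's own distribution.

\begin{algorithm}
\caption{Tracking by Weights, with $\gamma=1/(3An^3)$}
\label{alg:weights}
\begin{algorithmic}[1]
\State give weight $W=1$ to $(V,E_0)$ and weight 0 to all other graphs
\For{$t=1,2,\dots$}
 \State set $W(G)\gets\sum_{G'}W(G')\,\gamma^{|E(G)\sd E(G')|}$ for all $G\in\cG$ at once, and 0 outside $\cG$\label{line:share}
 \State let $\mu_t$ be the distribution proportional to $W$
 \State publish the majority map $\hat E_t$ of $\mu_t$ and make a query of uncertainty $\eta(\mu_t)$
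 \State multiply each $W(G)$ by $1+|\hat E_t\sd E(G)|/(2A)$\label{line:reward}
 \State halve $W(G)$ for each $G$ for which the answer received is wrong\label{line:halve}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}
Line~\ref{line:share} multiplies the total weight by at most $(1+\gamma)^{n^2}\le e^{\gamma n^2}$. Whatever the answer, Lines~\ref{line:reward} and~\ref{line:halve} together multiply it by at most
\[
1+\frac{\spread(\mu_t)}{2A}-\frac{\eta(\mu_t)}2\le1.
\]
So the final total weight is at most $e^{\gamma n^2T}$.

A majority map has at most $2\sum_ep_e\le\Delta n$ edges, so $|\hat E_t\sd E_t|\le2A$. We follow the weight along the true sequence $G_1,\dots,G_T$ and use $1+x\ge2^x$ for $0\le x\le1$. The final weight of $G_T$ is then at least $\gamma^{C}\,2^{-\Lambda}\,2^{\Err/(2A)}$. Comparing the two bounds gives
$\Err\le2A\,(C\log(1/\gamma)+\Lambda)+T/n$. \qed
\end{proof}

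\section{Proof of Theorem~\ref{thm:path}}\label{sec:path}

\subsection{A Robust Set of Tests}

\begin{lemma}\label{lem:tests}
Given $G\in\cG$, one can compute in polynomial time a set $Q$ of at most $n\cdot2^{O(\sqrt{\log n\log\Delta})}$ pairs with the following property. For every $G'\in\cG$, at least $|E(G)\sd E(G')|/(3\Delta)$ pairs of $Q$ have different distances in $G$ and $G'$.
\end{lemma}

\begin{proof}
Put $\alpha=\sqrt{\log\Delta/\log n}$, $\theta=(2\Delta^2+2)^{-1/\alpha}$, and
\[
\sigma=n^\alpha\theta^{-1-\alpha}=2^{O(\sqrt{\log n\log\Delta})}.
\]
Let $Y$ be a nonempty set of non-edges of $G$. We claim that there are a vertex $v$ and a nonempty set $X$ such that $\delta_G(v,\cdot)$ separates at least $|X||Y|/(n\sigma)$ pairs of $Y$ inside $X$.

Let $w$ be the indicator of $Y$, and let $\kappa$ be the least number for which all functions $\delta_G(v,\cdot)$ are $\kappa$-smooth. A non-edge $\{a,b\}$ is separated by $\delta_G(a,\cdot)$, so $\kappa>0$. Take $U$ and $\varepsilon$ from Lemma~\ref{lem:dense}. The claim says that $\kappa\ge|Y|/(n\sigma)$, or equivalently $\varepsilon\ge\theta^{1+\alpha}$. Let $r$ be the least radius for which some $\Ball(v,r)$ contains more than $\theta|U|$ vertices of $U$.

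\emph{Case 1: $r\le1$.} Then $|U|<(\Delta+1)/\theta$. Summing the smoothness condition over the functions $\delta_G(a,\cdot)$ with $a\in U$ gives $w(U)\le\kappa|U|^2$. Hence $\varepsilon\ge\kappa|U|/w(U)\ge1/|U|\ge\theta^{1+\alpha}$.

\emph{Case 2: $r\ge2$.} As in~\cite{MZ13,KMZ}, we move the center by two steps. $\Ball(v,r)$ is covered by the balls of radius $r-2$ around the at most $\Delta^2+1$ vertices of $\Ball(v,2)$. So for one such vertex $z$, the function $\delta_G(z,\cdot)$ has $x_{r-2}\ge\theta/(\Delta^2+1)=2\theta^{1+\alpha}$. By the minimality of $r$, it has $x_{r-1}\le\theta$. Lemma~\ref{lem:dense} gives $\varepsilon\ge\theta^{1+\alpha}$, and the claim follows.

We now build $Q$ greedily. Initially $Q=E(G)$ and $Y$ is the set of all non-edges. While $Y\ne\emptyset$, take $v$ and $X$ as in the claim, add the pairs $\{v,a\}$ for $a\in X\setminus\{v\}$ to $Q$, and remove from $Y$ the pairs inside $X$ that $\delta_G(v,\cdot)$ separates. We can find $v$ and $X$ by solving one densest subgraph problem for each $v$, which takes polynomial time~\cite{Gol}. An iteration multiplies $|Y|$ by at most $e^{-|X|/(n\sigma)}$. So the sizes $|X|$ sum to at most $2n\sigma\ln n+n$, and $Q$ has the stated size.

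Call a pair of $Q$ \emph{failing} if its distances in $G$ and $G'$ differ. An edge of $G$ that is absent from $G'$ is itself a failing pair. An edge $\{a,b\}$ of $G'$ that is absent from $G$ was removed from $Y$ by some $v$. It is separated by $\delta_G(v,\cdot)$ but not by $\delta_{G'}(v,\cdot)$, so $\{v,a\}$ or $\{v,b\}$ is failing. In this way a failing pair is charged at most $2\Delta+1\le3\Delta$ times. \qed
\end{proof}

\subsection{Deterministic Algorithm}

We check the hypothesis of Lemma~\ref{lem:weights}. Let $\eta=\eta(\mu)$. If $\eta\ge1/(\Delta+1)$, then $\spread(\mu)\le\Delta^2n\eta$. So assume that $\eta<1/(\Delta+1)\le1/4$.

Every pair $\{u,v\}$ has a path $P_{uv}$ that is a shortest path of $G\sim\mu$ with probability at least $1-\eta$. Let $D(u,v)$ be its length, and let $G^*$ be the union of these paths. Each edge $e$ of $G^*$ has $p_e>\Delta/(\Delta+1)$, so $G^*$ has maximum degree at most $\Delta$ and lies in $\cG$.

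Any three events of probability at least $1-\eta$ can occur together. Hence $D$ satisfies the triangle inequality and equals 1 on the edges of $G^*$. This gives $D\le\delta_{G^*}$, and the paths $P_{uv}$ give equality. Now apply Lemma~\ref{lem:tests} to $G^*$. Each pair of $Q$ fails with probability at most $\eta$, so
\[
\spread(\mu)\le\mathbb E\,|E(G^*)\sd E(G)|\le3\Delta|Q|\,\eta.
\]
Lemma~\ref{lem:weights} gives the stated delay, since powers of $\Delta$ and $\log n$ are absorbed by the factor $2^{O(\sqrt{\log n\log\Delta})}$.

\subsection{Polynomial-Time Algorithm}

Algorithm~\ref{alg:repair} keeps a map $\hat E$ of maximum degree at most $\Delta$ and publishes it in every round. We write $\hat\delta$ for its metric, which may take the value $\infty$. The query on Line~\ref{line:test} is a \emph{test}, and an execution of either of the two branches after it is a \emph{repair}.

\begin{algorithm}
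\caption{Test and Repair}
\label{alg:repair}
\begin{algorithmic}[1]
\State $\hat E\gets E_0$
\Loop
 \If{$(V,\hat E)$ is connected} $Q\gets$ the set of Lemma~\ref{lem:tests} for $(V,\hat E)$
 \Else{} $Q\gets$ a single pair of vertices from different components
 \EndIf
 \State query a uniformly random pair $\{u,v\}\in Q$ and receive a path $P$\label{line:test}
 \If{$P$ is shorter than $\hat\delta(u,v)$}
  \State choose an edge $\{a,b\}$ of $P$ outside $\hat E$
  \State query all edges of $\hat E$ at $a$ and $b$, then delete those reported absent
  \State insert $\{a,b\}$ if both $a$ and $b$ now have degree less than $\Delta$
 \ElsIf{$P$ is longer than $\hat\delta(u,v)$}
  \State let $u=y_0,y_1,\dots,y_k=v$ be a shortest path in the map
  \State call $i$ \emph{late} if the reported distance from $u$ to $y_i$ exceeds $i$
  \State find by binary search an $i$ that is not late while $i+1$ is late
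  \State delete $\{y_i,y_{i+1}\}$
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

A repair lasts $O(\Delta+\log n)$ rounds and modifies at most $2\Delta+1$ pairs. Call it \emph{clean} if, from its test to its end, the graph stays the same and all answers are correct. At most $C+\Lambda$ repairs are not clean. A completed clean repair inserts a true edge or deletes a false one, and makes no mistake, so it lowers the error of the map. The error starts at zero with respect to $E_0$, and a change raises it by at most one. Hence there are $O(\Delta)(C+\Lambda)$ repairs. The error never exceeds $\Delta n$, so the rounds spent in repairs contribute $O(\Delta^2n(\Delta+\log n))(C+\Lambda)$ to $\Err$.

Let $F_0\ge\Delta n$ be $3\Delta$ times the size bound in Lemma~\ref{lem:tests}. Suppose that round $t$ is a test, and condition on the past and on $G_t$. With probability at least $|\hat E_t\sd E_t|/F_0$, the chosen pair has different distances in the map and in $G_t$. (For a disconnected map this probability is 1.) In that event, a repair starts or the answer is wrong. So the tests contribute at most $F_0\cdot O(\Delta)\,\mathbb E[C+\Lambda]$ to $\mathbb E[\Err]$. This completes the proof of Theorem~\ref{thm:path}.

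\section{Proof of Theorem~\ref{thm:dist}}\label{sec:dist}

By Lemma~\ref{lem:weights}, it suffices to prove the following.

\begin{lemma}\label{lem:spread}
For the distance oracle, every distribution $\mu$ on $\cG$ satisfies
\[
\spread(\mu)\le n^{3/2}\cdot2^{O(\sqrt{\log n\log\log n\log\Delta})}\cdot\eta(\mu).
\]
\end{lemma}

The argument of Section~\ref{sec:path} does not apply, because the most likely distances need not form the metric of a graph. A vertex can have predictable distances and unpredictable neighbors, and then we cannot move a center by two steps.

Let $\eta=\eta(\mu)$. If $\eta=0$, the spread is zero, and if $\eta>1/8$, it is at most $4\Delta n\eta$. So assume that $0<\eta\le1/8$. Let $D(u,v)$ be the most likely value of $\delta_G(u,v)$. We say that $G$ \emph{deviates} at $(u,v)$ if $\delta_G(u,v)\ne D(u,v)$, which has probability at most $\eta$.

For $e=\{a,b\}$, let $w(e)=p_e$ if $D(a,b)\ge2$, and $w(e)=0$ otherwise. Then $w(e)\le\eta$. The pairs with $D=1$ have $p_e\ge1-\eta$, so there are at most $\Delta n$ of them, and
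\begin{equation}\label{eq:spread}
\spread(\mu)\le\Delta n\eta+w(V).
\end{equation}
Put $\alpha=\sqrt{\log\Delta\log\log n/\log n}$. If $\alpha>1$, the trivial bound $w(V)\le\eta n^2$ proves the lemma. So assume that $\alpha\le1$ and $w(V)>0$.

\subsection{Predicted Distances Are Concentrated}

Every function $D(v,\cdot)$ is $\Delta\eta$-smooth. Indeed, if it separates an edge $\{a,b\}$ of $G$, then $G$ deviates at $(v,a)$ or at $(v,b)$. So the number of separated edges inside a set $X$ is at most $\Delta$ times the number of deviations in $\{v\}\times X$, and we take expectations.

Apply Lemma~\ref{lem:dense} with $\kappa=\Delta\eta$ to obtain $U$ and $\varepsilon=\Delta\eta n^{1+\alpha}/w(V)$. From $w(V)\le\Delta n$ and $\Delta\eta|U|\le\varepsilon w(U)\le\varepsilon\eta|U|^2$, we get
\begin{equation}\label{eq:eps}
\eta\le\varepsilon\qquad\text{and}\qquad\varepsilon|U|\ge1.
\end{equation}
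For $a\in U$, let $\rho(a)$ be the least $r$ such that $D(a,b)\le r$ for more than three quarters of the vertices $b\in U$.

\begin{lemma}\label{lem:tail}
There is a positive integer $j=O(\alpha^{-1}\log\log n)$ such that, for every $a\in U$, at most $(8\varepsilon/\alpha)|U|$ vertices $b\in U$ satisfy $D(a,b)\le\rho(a)-j$.
\end{lemma}

\begin{proof}
For $0\le x\le3/4$ we have $x^{\alpha/2}\le(3/4)^{\alpha/2}\le1-\alpha/8$, and therefore
\[
x^{1+\alpha}+\varepsilon\le\Bigl(1-\frac\alpha8\Bigr)x^{1+\alpha/2}+\frac\alpha8\cdot\frac{8\varepsilon}\alpha\le\max\Bigl(x^{1+\alpha/2},\frac{8\varepsilon}\alpha\Bigr).
\]
Let $x_r$ be the fractions of Lemma~\ref{lem:dense} for $f=D(a,\cdot)$. They are nondecreasing in $r$, and $x_{\rho(a)-1}\le3/4$. By induction on $i$,
\[
x_{\rho(a)-1-i}\le\max\Bigl((3/4)^{(1+\alpha/2)^i},\,8\varepsilon/\alpha\Bigr).
\]
For some $i=O(\alpha^{-1}\log\log n)$, the first term is at most $1/n$, which is at most $\varepsilon$ by~\eqref{eq:eps}. Take $j=i+1$. \qed
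\end{proof}

\subsection{Counting Midpoints}

By averaging, some $G\in\cG$ deviates at no more than $\eta|U|^2$ ordered pairs of $U\times U$. We work in this graph from now on. Call $a\in U$ \emph{reliable} if there are at most $16\eta|U|$ deviations in $\{a\}\times U$. At most $|U|/16$ vertices of $U$ are not reliable.

At least half of the pairs $(a,b)\in U\times U$ satisfy $D(a,b)\le\min(\rho(a),\rho(b))$. Discard the pairs with an unreliable member and the pairs at which $G$ deviates. At least $|U|^2/4$ pairs remain. For each of them, the balls $\Ball(a,\lceil\rho(a)/2\rceil)$ and $\Ball(b,\lceil\rho(b)/2\rceil)$ intersect. Thus the sets
\[
U_z=\{a\in U: a\text{ is reliable and }\delta_G(z,a)\le\lceil\rho(a)/2\rceil\},\qquad z\in V,
\]
satisfy $\sum_z|U_z|^2\ge|U|^2/4$. Fix a vertex $z$ with $|U_z|\ge|U|/(2\sqrt n)$.

For each $a\in U_z$, walk from $z$ along a shortest path to $a$, and stop after $j$ steps or on reaching $a$. The stopping points divide $U_z$ into at most $\Delta^{j+1}$ classes. A class whose stopping point is at distance less than $j$ from $z$ has size $1\le\varepsilon|U|$. In any other class, let $a$ be a member with the largest $\rho(a)$. Every member $b$ satisfies
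\[
\delta_G(a,b)\le2\lceil\rho(a)/2\rceil-2j\le\rho(a)-j.
\]
Since $a$ is reliable, Lemma~\ref{lem:tail} and~\eqref{eq:eps} bound the size of this class by $(8\varepsilon/\alpha+16\eta)|U|\le24\varepsilon|U|/\alpha$. Hence $1/(2\sqrt n)\le24\Delta^{j+1}\varepsilon/\alpha$, that is,
\[
w(V)=\frac{\Delta\eta n^{1+\alpha}}{\varepsilon}\le\frac{48}{\alpha}\,\Delta^{j+2}\,n^{3/2+\alpha}\,\eta.
\]
Both $n^\alpha$ and $\Delta^{j+2}/\alpha$ are $2^{O(\sqrt{\log n\log\log n\log\Delta})}$. With~\eqref{eq:spread}, this proves Lemma~\ref{lem:spread} and Theorem~\ref{thm:dist}.

\section{Lower Bounds}\label{sec:lower}

\subsection{Linear Lower Bound for Both Oracles}\label{sec:easy}

Take a tree of maximum degree 3 with $r=\lfloor n/4\rfloor$ disjoint pairs of sibling leaves. In each phase of $\lfloor r/4\rfloor$ rounds, join one of these pairs, chosen uniformly at random, by an edge. This edge affects the answer only for its own pair. So in any round, the probability that the pair has already been queried in the phase, or is guessed by the map, is at most $1/2$. Hence $\mathbb E[\Err]\ge T/2$, while $C=O(\Delta n+T/n)$. Letting $T$ grow shows that the delay is $\Omega(n)$.

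The rest of this section proves Theorem~\ref{thm:lower}.

\subsection{The Hard Graphs}

Let $m=2^h$ with $h\ge2$, and put $\ell=2h+1$, $\tau=4h$ and $R=2\tau\ell-\tau$. A \emph{diamond} consists of two complete binary trees of height $h$ glued along their $m$ leaves. The glued vertices form its \emph{waist}, and the two roots are its \emph{top} and \emph{bottom}. The \emph{core} has four parts.
\begin{itemize}
\item \emph{Cables.} For $1\le i\le m$, cable $i$ consists of a \emph{head} $r_i$ and diamonds $0,\dots,\tau-1$. An edge joins $r_i$ to the top of diamond 0, and an edge joins the bottom of each diamond to the top of the next. The \emph{depth} $s(x)$ is the distance from $r_i$ to $x$ within the cable. The waist of diamond $d$ has depth $s_d=d\ell+h+1$, and the cable ends at depth $\tau\ell$.
\item \emph{Links.} For every $d$ and every two cables, a path of length $R+d-2s_d$ joins the waists of their diamonds number $d$. Different links use different waist vertices, so each waist keeps one vertex unused. The length equals $(\tau-d)(2\ell-1)-2h-2$, which is positive.
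\item \emph{Collector.} This is a complete binary tree whose leaves are the ends of the cables. Depth continues to increase towards its root $o$, so that $s(o)=\tau\ell+h$.
\item \emph{Broom.} This is another complete binary tree of height $h$, with its root adjacent to $o$, together with a path of length $\tau\ell-2h-1$ from its $i$-th leaf to $r_i$ for each $i$. Let $B$ be its vertex set, excluding $o$ and the heads.
\end{itemize}
The core has $O(m^2h^3)$ vertices, and $|B|=O(mh^2)$.

Two heads are joined by a route of length $R+d$ through the link at diamond $d$, and by a route of length $R+\tau$ through $o$ and the broom. So a vertex that cannot descend to the right link of one diamond loses only one step by using the next. This is the idea of the following lemma.

\begin{lemma}\label{lem:flat}
For every core vertex $x\notin B$ there is a set $I(x)$ of at most two indices such that, in the core,
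\begin{equation}\label{eq:flat}
\delta(x,r_{j'})\le\delta(x,r_j)+1\qquad\text{for all $j'$ and all $j\notin I(x)$.}
\end{equation}
For $x$ in cable $i$, we may take $I(x)=\{i\}$.
\end{lemma}

\begin{proof}
For $x$ in a cable or in the collector, let $\lambda(x)$ be the number of indices $d$ with $s_d<s(x)$, and put $\phi(x)=R+\lambda(x)-s(x)$.

\emph{Lower bound.} Fix $j$. Let $f=s$ on cable $j$, and $f=\phi$ on the other cables and the collector. The two definitions agree at the end of cable $j$, where both give $\tau\ell$. Along an edge of a cable or of the collector, $f$ changes by at most 1. At the two ends of a link, the values of $f$ are equal or differ by exactly the length of the link.

The broom is attached at $r_j$, at the other heads, and at $o$, where $f$ equals $0$, $R$, and $\tau\ell-h$ respectively. A path through the broom between two heads has length at least $2(\tau\ell-2h-1)+2=R$. A path through the broom from $o$ to a head has length $\tau\ell-h$, which is at least $|R-f(o)|=\tau\ell-3h$. So no path is shorter than the change of $f$ between its ends. Since $f(r_j)=0$, we get $\delta(x,r_j)\ge\phi(x)$ whenever $x$ is not in cable $j$.

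\emph{Upper bound.} We show that $\delta(x,r_{j'})\le\phi(x)+1$ for every $j'$. If $\lambda(x)\ge\tau-1$, we descend to $o$ and take the broom, which gives length $R+\tau-s(x)$. Otherwise $x$ lies in some cable $i$ and $s(x)\le s_{\lambda(x)}$. For $j'\ne i$, we descend to diamond $\lambda(x)+1$, take its link to cable $j'$, and climb to the head. This has length $\phi(x)+1$. For $j'=i$, we climb directly, and $s(x)\le\phi(x)$ because links have positive length.

This proves the lemma for the cables, and for the rest of the collector with $I(x)=\emptyset$. Finally, a path from an interior vertex $x$ of a link to a head passes through an end of the link. So~\eqref{eq:flat} holds if $I(x)$ consists of the indices of the two cables joined by that link. \qed
\end{proof}

Let $m\le c_0\sqrt{n/\log^3n}$, with $c_0$ small enough that the core has at most $n/4$ vertices. Let $L=\lceil5\log^2n\rceil$, and let $N$ be the power of two with $n/16<NL\le n/8$. We obtain the \emph{skeleton} $\Gamma$ by hanging trees from the core.
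\begin{itemize}
\item \emph{Groups.} Join each head $r_i$ to the root of a complete binary tree with $N/m$ leaves, called \emph{feet}. To each foot attach a \emph{leg}, which is a path of $2L$ new vertices, numbered from the foot. The tree and its legs form group $i$. We write $g(a)$ for the group of a leg $a$.
\item \emph{Reserve.} To an unused waist vertex attach a path, and give $S=\lceil n/8\rceil$ of its vertices one new leaf each. These leaves are the \emph{spares}. We choose the length of the path so that $\Gamma$ has exactly $n$ vertices outside $B$, and we identify these vertices with $V$.
\end{itemize}
A vertex of a hanging tree inherits the set $I$ and property~\eqref{eq:flat} from the core vertex where its tree hangs. Any two feet are within distance $R+3+2\log n\le L$.

Let $M$ be a matching of the $N$ legs. For each pair $\{a,b\}\in M$ and each $p$ with $L<p\le2L$, join the $p$-th vertices of $a$ and $b$ by a \emph{rung}. The two legs and their rungs form a \emph{ladder}. The resulting graph $\Gamma+M$ has maximum degree 3.

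From now on $M$ is a perfect matching. If $v$ lies on a leg $a'$ with partner $b'$, put $I_M(v)=\{g(a'),g(b')\}$. For any other vertex $v\notin B$, put $I_M(v)=I(v)$.

\begin{lemma}\label{lem:ladder}
Let $\{a,b\}\in M'\subseteq M$. Deleting the rungs between $a$ and $b$ from $\Gamma+M'$ does not change the distance between $u$ and $v$ in any of these cases:
\begin{enumerate}
\item neither $u$ nor $v$ lies on $a$ or $b$;
\item both $u$ and $v$ lie on $a$;
\item $u$ lies on $a$, $v\notin B$, and $g(b)\notin I_M(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case 1, a path that uses one of these rungs spends more than $2L$ steps between the two feet, so it is not a shortest path. In case 2, the path along $a$ is shortest, since an edge changes the position on the legs by at most one.

In case 3, $v$ lies on neither $a$ nor $b$, and neither $v$ nor a ladder containing $v$ meets group $g(b)$. Consider a shortest path from $u$ to $v$ that uses a rung between $a$ and $b$. It leaves the ladder through the foot of $b$. By the argument of case 1, it then leaves group $g(b)$ through $r_{g(b)}$. Up to this point, it is at least one step longer than the direct path from $u$ to $r_{g(a)}$.

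If the rest of the path uses no rung, let $y=v$. Otherwise let $y$ be the foot through which it enters the ladder of $v$. In both cases $g(b)\notin I(y)$, so $\delta_\Gamma(r_{g(a)},y)\le\delta_\Gamma(r_{g(b)},y)+1$ by~\eqref{eq:flat}. We may therefore go from $u$ to $y$ through $r_{g(a)}$, inside $\Gamma$, at no extra cost. \qed
\end{proof}

It remains to fill the places of the broom with vertices of $V$. Number the vertices of $B$ from 1 to $|B|$. Given a bijection $\psi$ from the spares to $\{1,\dots,S\}$, detach each spare $z$ with $\psi(z)\le|B|$ from the reserve, and put it in place of broom vertex number $\psi(z)$. This turns $\Gamma+M$ into a graph $G(M,\psi)\in\cG$. Only leaves were removed, so the distance between two vertices of $G(M,\psi)$ equals the distance between their places in $\Gamma+M$.

\subsection{Hiding the Matching}

Call a map \emph{accurate} for $M$ if, for some $\psi$, it has at most $NL/16$ errors with respect to $G(M,\psi)$. Note that $NL/16>n/256$.

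\begin{lemma}\label{lem:count}
A fixed map is accurate for at most $2^NN^{N/8}$ perfect matchings.
\end{lemma}

\begin{proof}
Let $\Pi$ be the set of pairs of legs for which the map contains more than half of the $L$ possible rungs. Each pair in $\Pi\sd M$ causes at least $L/2$ errors. So if the map is accurate for $M$, then $|\Pi\sd M|\le N/8$ and $|\Pi|\le N$. Then $M$ is determined by the subset $M\cap\Pi$ of $\Pi$ and a perfect matching of the at most $N/4$ remaining legs. \qed
\end{proof}

The total number of perfect matchings is at least $(N/2)!\ge(N/2e)^{N/2}$.

Put $k=N/32$ and $T_0=\lfloor km/40\rfloor$, and assume that $m\ge64$. In parts (a) and (b), the adversary works in \emph{phases} of $T_0$ rounds and draws a fresh uniform perfect matching $M$ for each phase. The graph in round $t$ is $G(M,\psi_t)$. A \emph{broom round} is a round in which a queried vertex currently occupies a place in the broom.

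\begin{lemma}\label{lem:phase}
Suppose that each $\psi_t$ is determined by the earlier queries and by coins that are independent of the matchings. Suppose also that a phase contains $o(k)$ broom rounds in expectation. Then in each round of the phase, the map is accurate with probability $o(1)$.
\end{lemma}

\begin{proof}
By Markov's inequality, the phase has fewer than $k$ broom rounds with probability $1-o(1)$. For the remaining estimates, we fix the earlier phases and all coins, so that only $M$ is random.

We keep a set of \emph{exposed} legs, which is empty when the phase starts. A round is a \emph{hit} if it is not a broom round and its queried vertices can be named $u,v$ so that the following holds: $u$ lies on an unexposed leg that does not contain $v$, and the partner $b$ of this leg has $g(b)\in I_M(v)$. In every hit and every broom round, we expose the legs that contain a queried vertex, together with their partners. By Lemma~\ref{lem:ladder}, applied to one ladder at a time, every answer equals the distance in the graph that has only the rungs between exposed legs.

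\emph{There are few hits.} For a set $J$ of $k$ rounds of the phase, define the \emph{$J$-run} as follows. It exposes legs in the rounds of $J$ and in broom rounds, computes every answer from the exposed ladders alone, and stops at the $k$-th broom round. The $J$-run reads $M$ only through exposures. So, given its past, the matching of the unexposed legs is uniform, and there are at least $N-8k=3N/4$ such legs. A newly revealed partner therefore lies in any given group with probability at most $2/m$.

If just one queried vertex is on an unexposed leg, a hit requires the partner of that leg to lie in one of at most two known groups. If the two vertices are on distinct unexposed legs $a,a'$ with partners $b,b'$, a hit requires $g(b)=g(a')$, or else $g(b')\in\{g(a),g(b)\}$. So, given the past, each round of $J$ is a hit of the $J$-run with probability at most $6/m$.

Suppose that the real run has $k$ hits before its $k$-th broom round, and let $J$ be the set of its first $k$ hits. Then it agrees with the $J$-run up to the last of them. By a union bound over $J$, this event has probability at most
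\[
\binom{T_0}{k}\Bigl(\frac6m\Bigr)^k\le\Bigl(\frac{6eT_0}{km}\Bigr)^k\le2^{-k}.
\]

\emph{Few hits give little information.} Suppose that the phase has fewer than $k$ hits and fewer than $k$ broom rounds. Then the map in a given round is determined by the set of hits and the list of at most $4k$ revealed partners. There are at most $(T_0+1)^kN^{4k}\le N^{6k}$ possibilities for these. By Lemma~\ref{lem:count}, the corresponding maps are accurate for at most $2^NN^{6k+N/8}=2^NN^{5N/16}$ matchings altogether. This is an $o(1)$ fraction of all perfect matchings. \qed
\end{proof}

\subsection{Hiding the Broom}

Drawing a new matching costs $O(n)$ changes, and so does the first graph. A phase has $T_0=\Theta(nm/\log^2n)\le T$ rounds. So if the broom also costs $O(n)$ changes per phase, then
\begin{equation}\label{eq:changes}
C=O(T\log^2n/m),
\end{equation}
and the same holds with expectations. Recall that $|B|/S=O(m\log^2n/n)$.

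\subsubsection{Adaptive Adversary.}
Take $m=\Theta(\sqrt{n/\log^3n})$, and let $\psi_1$ be uniform. After round $t$, the adversary draws fresh, uniformly random, distinct numbers for the at most two spares just queried. It composes $\psi_t$ with a permutation of $\{1,\dots,S\}$ that sends their old numbers to the new ones, depends only on these at most four numbers, and fixes all others. The result is $\psi_{t+1}$.

We claim that $\psi_t$ is uniform given the matchings, the algorithm's coins, and the answers before round $t$. Indeed, the answer in round $t$ depends on $\psi_t$ only through the old numbers of the queried spares. Given the old and the new numbers, $\psi_{t+1}$ is uniform among the bijections that assign the new numbers to these spares. The new numbers are themselves uniform, so the claim follows by induction.

A round is therefore a broom round with probability at most $2|B|/S$. The update of $\psi_t$ alters the graph only if one of the four numbers is at most $|B|$. This has probability at most $4|B|/S$ and costs $O(1)$ changes. So in a phase, the expected number of broom rounds and the expected number of changes due to the broom are both
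\[
O(T_0|B|/S)=O(km^2\log^2n/n)=o(k).
\]
Lemma~\ref{lem:phase} and~\eqref{eq:changes} prove part (a).

\subsubsection{Oblivious Adversary.}
Take $m=\Theta((n/\log^3n)^{1/4})$. Divide each phase into blocks of $m^2$ rounds, the last possibly shorter, and draw a fresh uniform $\psi$ for each block. This costs $O((T_0/m^2+1)|B|)=O(n)$ changes per phase.

Before the first broom round of a block, the answers do not depend on its $\psi$. So a block contains a broom round with probability at most $2m^2|B|/S$. The expected number of broom rounds in a phase is then at most
\[
T_0\cdot2m^2|B|/S=O(km^4\log^2n/n)=o(k).
\]
Lemma~\ref{lem:phase} and~\eqref{eq:changes} prove part (b).

\subsubsection{Wrong Answers.}
Take $m=\Theta(\sqrt{n/\log^3n})$, and draw $M$ and $\psi$ uniformly, once and for all. The oracle answers every query $(u,v)$ by $\delta_\Gamma(u,v)$. The queries and the maps are then independent of $M$ and $\psi$. By Lemma~\ref{lem:count}, each map is accurate with probability $o(1)$.

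By Lemma~\ref{lem:ladder}, an answer can be wrong only in a broom round or in a hit, where hits are defined with no leg exposed. This has probability at most $2|B|/S+6/m=O(\log^{3/2}n/\sqrt n)$. This proves part (c) and completes the proof of Theorem~\ref{thm:lower}.

\end{document}
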